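# Learning Halfspaces from Private-Public Mixtures by Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a screening program in which people who test negative release their records, while people who test positive ask for differential privacy. Bassily, Moran, and Nandi proved that halfspaces in $\mathbb R^d$ can be learned from such data, with a sample size roughly quadratic in $d$.

We give a short proof of their theorem, in both the realizable and the agnostic setting, that invokes no theorem of convex geometry or learning theory. The candidate classifiers come from a variant of Gaussian elimination with $2d+2$ public points as pivots, and a single exponential-moment calculation bounds the error. The same proof lowers the dependence on the dimension from $d^2$ to $d$.

## 1 Introduction

When every training example is protected by differential privacy [DMNS06], even thresholds on the real line cannot be learned [BNSV15, ALMM19]. Public examples drawn from the same distribution remove this obstacle [BNS13, ABM19]. But the people who are willing to publish their data may be quite unlike those who are not. In the screening example, the two groups do not even share a label.

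Bassily, Moran, and Nandi [BMN20] formalized this situation as *Private-Public Mixture (PPM)* learning. Their main result (Theorems 4.9 and 4.10 there) concerns the case where the label determines the privacy status. It provides an $\epsilon$-differentially private learner for halfspaces in $\mathbb R^d$, with excess error $\alpha$ and failure probability $\beta$, that uses

$$O\!\left(\frac{d^2\log\frac{d}{\epsilon\alpha}+\log\frac1\beta}{\epsilon\alpha}\right)
\qquad\text{and}\qquad
O\!\left(\Big(d^2\log\frac{d}{\epsilon\alpha}+\log\frac1\beta\Big)\max\Big(\frac1{\alpha^2},\frac1{\epsilon\alpha}\Big)\right)$$

examples in the realizable and agnostic settings, respectively.

### Contributions

- **An elementary proof.** The argument of [BMN20] combines five tools: the description of a possibly degenerate convex hull by halfspaces, Helly's theorem, the utility theorem for the exponential mechanism, an agnostic sample compression bound, and uniform convergence for halfspaces. With a different learner, we replace the first two by one induction (Lemma 4.2) and the other three by one calculation (Lemma 4.3). Degenerate point sets need no separate treatment.

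- **Nearly linear dependence on the dimension.** We obtain both bounds with $d$ in place of $d^2$, still under pure differential privacy. For constant $\epsilon$ they match the non-private lower bounds [SB14] up to a logarithmic factor.

Like the original learner, ours is improper. The original has the additional feature that its output is described by at most $d$ halfspaces. A closing remark, which the theorems do not use, recovers that feature within the original sample bounds.

**Techniques:** We represent a point $x$ by the vector $(x,1)$ and try to reduce this vector to zero by subtracting *nonnegative* multiples of pivots derived from public points. The point is labeled $0$ if the reduction succeeds. Because of the sign restriction, each coordinate needs two pivots, one for positive entries and one for negative entries. For any halfspace, a ratio test finds pivots that classify the sample at least as well as the halfspace does. The learner picks a sequence of pivots by the exponential mechanism, and we directly add up the probabilities of the bad sequences.

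**Related work:** Building a finite list from public data and selecting from it with the exponential mechanism [MT07] is the approach of [BNS13, ABM19, BMN20]. From [BMN20] we also take the observation that it suffices to approximate a halfspace from one side. Such approximations appeared earlier as the *containers* of Braverman, Kol, Moran, and Saxena [BKMS19], which are built by bottom-vertex triangulation. A comment in the arXiv source file of [BMN20] suggests, without proof, that this triangulation could reduce the compression size from $d^2$ to $d$.

The geometric idea used here comes instead from *vertical decomposition* [CEGS91]. Ezra and Sharir [ES16] and Ezra, Har-Peled, Kaplan, and Sharir [EHKS17] exploit the fact that a cell of this decomposition is determined by $2d$ hyperplanes, whereas a bottom-vertex simplex may need order $d^2$. Lemma 4.2 is a dual form of that fact, proved directly with the ratio test of the simplex method.

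Lemma 4.3 combines two familiar devices. One is conditioning on the examples that define a hypothesis [LW86]. The other is bounding a Gibbs distribution by exponential moments of the excess loss [Zha06, Cat07].

## 2 Preliminaries

**Notation:** We write $[n]=\{1,\dots,n\}$. A hypothesis is a function $g:\mathbb R^d\to\{0,1\}$. Logarithms inside $O(\cdot)$ are understood to be at least $1$.

**Expected error:** Given a distribution $\tilde{\mathcal D}$ on $\mathbb R^d\times\{0,1\}$, let $\operatorname{err}(g)=\Pr_{(x,y)\sim\tilde{\mathcal D}}[g(x)\ne y]$.

**Empirical error:** Given labeled examples $(x_1,y_1),\dots,(x_n,y_n)$, we use the unnormalized mistake count $M(g)=|\{i\in[n]:g(x_i)\neq y_i\}|$.

**Halfspaces:** A halfspace is a set $\{x:\langle w,x\rangle\ge w_0\}$ or $\{x:\langle w,x\rangle> w_0\}$, where $w\in\mathbb R^d$ may be zero. We identify it with its indicator function. Admitting open halfspaces only strengthens the results, and it makes the class closed under complement. We call $\tilde{\mathcal D}$ *realizable* if some halfspace has expected error $0$.

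**Definition 2.1 (Differential privacy [DMNS06]).** A randomized algorithm is *$\epsilon$-differentially private* if replacing one entry of its input multiplies the probability of any set of outputs by at most $e^\epsilon$.

## 3 Model and Definitions

We recall the model of [BMN20]. A dataset $S$ consists of $n$ triples $(x_i,y_i,p_i)$, where $p_i\in\{\mathsf{priv},\mathsf{pub}\}$ is the privacy status. The triples are independent. Each is generated by drawing $(x,y)\sim\tilde{\mathcal D}$ and then drawing $p$ from a fixed conditional distribution given $(x,y)$, called the *privacy model*.

**Label-determined privacy model:** Here the examples with one of the two labels are private, and the rest are public. Since halfspaces are closed under complement, we may take the private label to be $1$.

**Definition 3.1 (PPM learner).** An algorithm is an *$(\alpha,\beta,\epsilon)$-PPM learner* for halfspaces with sample size $n$ if it has the following two properties.

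1. For any fixed status bits and public examples, it is $\epsilon$-differentially private as a function of the private examples.
2. For every $\tilde{\mathcal D}$, its output $\hat g$ satisfies $\operatorname{err}(\hat g)\le\inf_h\operatorname{err}(h)+\alpha$ with probability at least $1-\beta$, where $h$ ranges over halfspaces.

In the realizable setting, the second property is required only for realizable $\tilde{\mathcal D}$.

## 4 Learning Halfspaces

Throughout this section $\alpha,\beta,\epsilon\in(0,1)$ and $k=2d+2$.

**Relaxing the privacy model:** The only assumption we use is that *every example labeled $0$ is public*. Thus, as in [BMN20], some of the examples labeled $1$ may be public too.

### Overview

Algorithm 1 turns a sequence of at most $k$ points into a hypothesis. It maintains a *residual* $r_t(x)\in\mathbb R^{d+1}$ for every $x\in\mathbb R^d$, and it visits each coordinate twice, once for each sign. To this end, define linear functions $\ell_1,\dots,\ell_k$ on $\mathbb R^{d+1}$ by
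$$\ell_{2j-1}(z)=z_j,\qquad \ell_{2j}(z)=-z_j\qquad (j\in[d+1]).$$

> **Algorithm 1: Construction of a hypothesis by elimination**
>
> **Input:** points $a_1,\dots,a_m\in\mathbb R^d$, not necessarily distinct, with $0\le m\le k$.
>
> 1. Let $r_0(x)=(x,1)$.
> 2. For $t=1,\dots,m$, take the pivot $u_t=r_{t-1}(a_t)$. Writing $z=r_{t-1}(x)$, define
> $$r_t(x)=\begin{cases} z-\dfrac{\ell_t(z)}{\ell_t(u_t)}\,u_t&\text{if }\ell_t(z)>0\text{ and }\ell_t(u_t)>0,\\[2mm] z&\text{otherwise.}\end{cases}$$
> 3. Output the hypothesis $g(x)=\mathbf 1\big(r_m(x)\ne0\big)$.

**Effective hypothesis class:** Let $\mathcal I$ be the set of all sequences of at most $k$ indices from $[n]$, so that $|\mathcal I|\le(n+1)^k\le(2n)^k$. For $I=(i_1,\dots,i_m)\in\mathcal I$, let $g_I$ be the output of Algorithm 1 on $x_{i_1},\dots,x_{i_m}$. It depends only on the examples named by $I$. Let $\mathcal I_{\mathsf{pub}}\subseteq\mathcal I$ consist of the sequences that name only public examples. This set always contains the empty sequence, whose hypothesis is the constant $1$.

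> **Algorithm 2: The PPM learner**
>
> **Input:** a dataset $S$ and a privacy parameter $\epsilon$.
>
> 1. Draw $I\in\mathcal I_{\mathsf{pub}}$ with probability proportional to $e^{-\epsilon M(g_I)/2}$, counting mistakes on all of $S$.
> 2. Output $\hat g=g_I$.

**Lemma 4.1 (Privacy).** *For any fixed status bits and public examples, Algorithm 2 is $\epsilon$-differentially private in the private examples.*

*Proof.* The list $(g_I)_{I\in\mathcal I_{\mathsf{pub}}}$ does not depend on the private examples. Replacing one private example changes each $M(g_I)$ by at most $1$. So each weight, and also the sum of the weights, changes by a factor between $e^{-\epsilon/2}$ and $e^{\epsilon/2}$. ∎

Next we show that the list competes with every halfspace on the sample.

**Lemma 4.2 (Elimination).** *If every $0$-labeled example of $S$ is public, then for every halfspace $h$ there is $I\in\mathcal I_{\mathsf{pub}}$ with $M(g_I)\le M(h)$.*

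*Proof.* Let $A=\{x_i: y_i=0,\ x_i\notin h\}$. These points come from public examples. It suffices to find a sequence of at most $k$ points of $A$ whose hypothesis equals $0$ on $A$ and $1$ on $h$, since that hypothesis is correct on every example on which $h$ is correct. If $A=\emptyset$, take the empty sequence.

Otherwise, let $w$ be the vector defining $h$, and put $b=\max_{x\in A}\langle w,x\rangle$. As $A$ is disjoint from $h$, we have $\langle w,x\rangle>b$ on $h$. Hence the linear function $f(z)=bz_{d+1}-\sum_{j\le d}w_jz_j$ satisfies, for $t=0$,
$$f(r_t(x))\ge0\ \text{ for all }x\in A,\qquad f(r_t(x))<0\ \text{ for all }x\in h.\tag{1}$$
We choose $a_1,\dots,a_k\in A$ in turn so that (1) continues to hold.

At step $t$, let $A_t=\{x\in A:\ell_t(r_{t-1}(x))>0\}$. If $A_t$ is empty, any $a_t\in A$ gives $r_t=r_{t-1}$. If not, choose
$$a_t\in A_t\quad\text{minimizing}\quad \frac{f(r_{t-1}(x))}{\ell_t(r_{t-1}(x))}\quad\text{over }x\in A_t .$$
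The step subtracts nonnegative multiples of $u_t$, and $f(u_t)\ge0$, so (1) is preserved on $h$. Within $A$, only the points $x\in A_t$ are affected. For these, with $z=r_{t-1}(x)$,
$$f(r_t(x))=\ell_t(z)\left(\frac{f(z)}{\ell_t(z)}-\frac{f(u_t)}{\ell_t(u_t)}\right)\ge0
\qquad\text{and}\qquad \ell_t(r_t(x))=0 .$$
Thus (1) holds for all $t\le k$. In particular, $r_k(x)\neq0$ for every $x\in h$.

On $A$, step $2j-1$ turns every positive $j$-th coordinate into zero, and step $2j$ does the same to every negative one. The $j$-th coordinate then stays zero on $A$, because each later pivot is the current residual of a point of $A$. Hence $r_k(x)=0$ for every $x\in A$. ∎

The next lemma bounds the expected error of the output in both settings. The parameter $\lambda$ appears only in the analysis.

**Lemma 4.3 (Excess error).** *Fix $\tilde{\mathcal D}$, a halfspace $h$, and $0<\lambda\le\epsilon/2$. Suppose that $\operatorname{err}(h)=0$ or $\lambda\le\alpha/2$. If*
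$$n\ge\frac4{\lambda\alpha}\left(k\ln\frac{8k}{\lambda\alpha}+\ln\frac1\beta\right),\tag{2}$$
*then the output of Algorithm 2 satisfies $\Pr[\operatorname{err}(\hat g)>\operatorname{err}(h)+\alpha]\le\beta$.*

*Proof.* Call $g$ *bad* if $\operatorname{err}(g)>\operatorname{err}(h)+\alpha$. For $I\in\mathcal I$ let $\Delta_I=M(g_I)-M(h)$. By Lemma 4.2, the weights in Algorithm 2 sum to at least $e^{-\epsilon M(h)/2}$. So, given $S$, each $I\in\mathcal I$ is drawn with probability at most $\min(1,e^{-\epsilon\Delta_I/2})\le e^{-\lambda\Delta_I}$. Therefore
$$\Pr[\hat g\text{ is bad}]\le\sum_{I\in\mathcal I}\mathbb E\left[\mathbf 1(g_I\text{ is bad})\,e^{-\lambda\Delta_I}\right].\tag{3}$$

Fix $I$ and condition on the examples it names. This determines $g_I$, which we may suppose is bad. The named examples contribute at least $-k$ to $\Delta_I$. The others, at least $n-k$ in number, contribute independent copies of
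$$X=\mathbf 1(g_I(x)\ne y)-\mathbf 1(h(x)\ne y),\qquad (x,y)\sim\tilde{\mathcal D},$$
which has mean $\mu>\alpha$.

In either case of the lemma, $\lambda\,\mathbb E X^2\le\mu/2$. Indeed, if $\operatorname{err}(h)=0$, then $X^2=X$ almost surely and $\lambda\le1/2$. If $\lambda\le\alpha/2$, use $X^2\le1$. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$,
$$\mathbb E\,e^{-\lambda X}\le1-\lambda\mu+\lambda^2\,\mathbb EX^2\le1-\lambda\mu/2\le e^{-\lambda\alpha/2}.$$

Each term of (3) is thus at most $e^{\lambda k-\lambda\alpha(n-k)/2}\le e^{k-\lambda\alpha n/2}$, and
$$\Pr[\hat g\text{ is bad}]\le(2en)^k e^{-\lambda\alpha n/2}\le\left(\frac{8k}{\lambda\alpha}\right)^k e^{-\lambda\alpha n/4}\le\beta .$$
The middle inequality is $es\le e^s$ with $s=\lambda\alpha n/(4k)$, and the last is (2). ∎

The two main theorems follow by choosing $\lambda$. In both, privacy is given by Lemma 4.1.

**Theorem 4.4 (Realizable case).** *In the realizable setting with the label-determined privacy model, Algorithm 2 is an $(\alpha,\beta,\epsilon)$-PPM learner for halfspaces in $\mathbb R^d$ with*
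$$n=O\!\left(\frac{d\log\frac d{\epsilon\alpha}+\log\frac1\beta}{\epsilon\alpha}\right).$$

*Proof.* Apply Lemma 4.3 with $\lambda=\epsilon/2$ and a halfspace $h$ of error $0$. ∎

**Theorem 4.5 (Agnostic case).** *With the label-determined privacy model, Algorithm 2 is an $(\alpha,\beta,\epsilon)$-PPM learner for halfspaces in $\mathbb R^d$ with*
$$n=O\!\left(\Big(d\log\frac d{\epsilon\alpha}+\log\frac1\beta\Big)\max\Big(\frac1{\alpha^2},\frac1{\epsilon\alpha}\Big)\right).$$

*Proof.* Take $\lambda=\min(\epsilon,\alpha)/2$. Since $\lambda\alpha\ge(\epsilon\alpha)^2/2$, the first logarithm in (2) is $O(\log\frac d{\epsilon\alpha})$, so the right side of (2) has the stated order. Apply Lemma 4.3 to a sequence of halfspaces whose errors decrease to $\inf_h\operatorname{err}(h)$. The corresponding failure events each have probability at most $\beta$, and they increase to the event $\operatorname{err}(\hat g)>\inf_h\operatorname{err}(h)+\alpha$. ∎

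**Remark 4.6 (Outputs described by $d$ halfspaces).** One can also require the output to be the complement of an intersection of at most $d$ halfspaces, and stay within the bounds of [BMN20]. For this purpose only, we borrow their use of Helly's theorem [Hel23]: a finite family of convex sets in $\mathbb R^d$ with empty intersection has a subfamily of at most $d+1$ sets with empty intersection.

For $I\in\mathcal I$, let $K_I$ be the set of $x$ such that $(x,1)$ lies in the cone generated by the pivots of $I$. This cone is defined by at most $2^k+k$ linear inequalities. At most $k$ cut out its linear span, and there is one for each facet, a facet being determined by the pivots it contains. Fix such a description as a function of the pivots. It expresses $K_I$ as an intersection of at most $2^k+k$ halfspaces. Replace $g_I$ by a list consisting of the constant $1$ and the complements of all intersections of at most $d$ of these halfspaces. Pad the lists by repetition to a common length $N=2^{O(d^2)}$.

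Lemma 4.2 holds for these lists. If $A=\emptyset$, use the constant $1$. Otherwise, the sequence constructed in its proof has $A\subseteq K_I$, because $r_k=0$ on $A$. It also has $K_I\cap h=\emptyset$, because $f(u_t)\ge0$ for all $t$. Apply Helly's theorem to $h$ and the halfspaces defining $K_I$. The resulting subfamily must include $h$, since $K_I\ne\emptyset$. Its other members, at most $d$ halfspaces, have an intersection that contains $A$ and misses $h$.

Now run Algorithm 2 over $\mathcal I_{\mathsf{pub}}\times[N]$. Each list depends only on the examples named by $I$, so the proofs of Lemmas 4.1 and 4.3 apply, with $N$ times as many terms in (3). This adds $O(d^2)$ to $\log\frac1\beta$ in both theorems.

## References

- **[ABM19]** N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS, 2019.
- **[ALMM19]** N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.
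- **[BKMS19]** M. Braverman, G. Kol, S. Moran, R. R. Saxena. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547, 2019.
- **[BMN20]** R. Bassily, S. Moran, A. Nandi. Learning from mixtures of private and public populations. NeurIPS, 2020. Full version: arXiv:2008.00331.
- **[BNS13]** A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. APPROX-RANDOM, 2013.
- **[BNSV15]** M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS, 2015.
- **[Cat07]** O. Catoni. *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56, 2007.
- **[CEGS91]** B. Chazelle, H. Edelsbrunner, L. Guibas, M. Sharir. A singly exponential stratification scheme for real semi-algebraic varieties and its applications. *Theoretical Computer Science* 84, 1991.
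- **[DMNS06]** C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- **[EHKS17]** E. Ezra, S. Har-Peled, H. Kaplan, M. Sharir. Decomposing arrangements of hyperplanes: VC-dimension, combinatorial dimension, and point location. arXiv:1712.02913, 2017.
- **[ES16]** E. Ezra, M. Sharir. The decision tree complexity for $k$-SUM is at most nearly quadratic. arXiv:1607.04336, 2016.
- **[Hel23]** E. Helly. Über Mengen konvexer Körper mit gemeinschaftlichen Punkten. *Jahresbericht der DMV* 32, 1923.
- **[LW86]** N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- **[MT07]** F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
- **[SB14]** S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- **[Zha06]** T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Transactions on Information Theory* 52, 2006.
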